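\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{Near-Optimal Allocations in Heterogeneous Asynchronous Multi-player Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous multi-player bandits model wireless networks whose devices transmit only occasionally. When the devices have different activation probabilities, finding their best allocation to channels is NP-hard. The best known polynomial-time guarantee, due to Arroues-Paykin, Boursier and Perchet, is a fraction $1/\sqrt e\approx0.607$ of the optimal payout. In this work, we settle the approximability of the problem. We give a deterministic $(1-\eps)$-approximation for every $\eps>0$, running in time $2^{\tilde O(1/\sqrt\eps)}$ times a fixed polynomial in the input size. We also prove that, under the Exponential Time Hypothesis, the square root cannot be replaced by any smaller power. Finally, we show that the greedy algorithm, run on players sorted by decreasing activation probability, has a worst-case ratio between $0.893$ and $0.932$. This confirms the conjecture that its $1/\sqrt e$ guarantee can be improved.
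\end{abstract}

\section{Introduction}

In multi-player bandits, several devices repeatedly choose among the same channels, or arms, and a transmission fails when two of them choose the same one \citep[see][for a survey]{boursier2024}. Devices in the Internet of Things are silent most of the time. This has led to an asynchronous model, in which each player is active at each round with its own probability \citep{bonnefoi2017,dakdouk,richard2024}. Sharing an arm can then be worthwhile, and deciding who should share is an optimization problem even when all parameters are known. Learning algorithms call an oracle for this problem, and their regret is measured against the fraction of the optimum that the oracle guarantees.

For equal activation probabilities, \citet{dakdouk} showed that a greedy algorithm is optimal. The general case was studied by \citet{abp2026}, who proved it NP-hard. They showed that greedy is an $e^{-q}$-approximation, where $q$ is the largest activation probability, and that its descending-order version, DORG, is always a $1/\sqrt e$-approximation. They also conjectured that the latter bound can be improved. To our knowledge, no better guarantee was known for any polynomial-time algorithm.

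\paragraph{Contributions.}
We first show in Section~\ref{sec:hard} that, under the Exponential Time Hypothesis (ETH), a $(1-\eps)$-approximation on instances of bit size $|I|$ cannot be computed in time $|I|^{O(\eps^{-c})}$ for any $c<1/2$.

Our main result, Theorem~\ref{thm:scheme} in Section~\ref{sec:oracles}, matches this exponent. It is a $(1-\eps)$-approximation oracle with running time $2^{O(\eps^{-1/2}\log^2(1/\eps))}|I|^{O(1)}$, valid for arbitrary numbers of players and arms, arbitrary probabilities and arbitrary means.

In the same section, we raise the guarantee of DORG from $0.607$ to $0.893$, and show that it cannot exceed $0.932$. Section~\ref{sec:online} draws the consequences for learning.

\section{Preliminaries and notations}\label{sec:prelim}

An instance $I$ of the \emph{allocation problem} consists of rational activation probabilities $p_1,\dots,p_N\in(0,1)$ and arm means $1\ge\theta_1\ge\dots\ge\theta_K>0$. For a set $R$ of players, define its mass, load and idle probability by
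\[
m(R)=\sum_{i\in R}p_i,\qquad l(R)=\sum_{i\in R}\frac{p_i}{1-p_i},\qquad z(R)=\prod_{i\in R}(1-p_i).
\]
Players are active independently, so exactly one player of $R$ is active with probability $f(R)=z(R)l(R)$. An allocation $S=(S_1,\dots,S_K)$ is a family of disjoint sets of players, which need not cover all of them. We write
\[
\mu(S)=\sum_{k\le K}\theta_kf(S_k),\qquad \OPT=\max_S\mu(S).
\]
As in \citet{abp2026}, let $\Delta=z-f=z(1-l)$. Conditioning on the activity of a player $i\notin R$ gives
\begin{equation}\label{eq:add}
f(R\cup\{i\})=f(R)+p_i\Delta(R),\qquad
\Delta(R\cup\{i\})=\Delta(R)-p_i\bigl(\Delta(R)+z(R)\bigr).
\end{equation}
We call $\theta_k\Delta(S_k)$ the \emph{level} of arm $k$. DORG processes players by decreasing activation probability. It puts each one on an arm of highest current level if that level is positive, and leaves it unassigned otherwise.

The \emph{marginal} of a player $i\in S_k$ is $g_i=\theta_k\Delta(S_k\setminus\{i\})$, which equals $\partial\mu(S)/\partial p_i$. Unassigned players have $g_i=0$. An allocation is \emph{proper} if all marginals are nonnegative. Removing a player with negative marginal strictly increases the payout. Hence optimal allocations are proper, and any allocation can be made proper in polynomial time without loss.

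\begin{lem}\label{lem:smooth}
Let $S$ be proper. Then $m(S_k)\le\min\{2,\,ef(S_k)\}$ for all $k$, and $\sum_ig_ip_i\le\mu(S)$. If $\mu'$ is the payout function for probabilities $p_i'$ with $|p_i'-p_i|\le\delta p_i$, then
\[
|\mu'(S)-\mu(S)|\le e\delta\,\mu(S),\qquad
\Bigl|\mu'(S)-\mu(S)-\sum_ig_i(p_i'-p_i)\Bigr|\le2e\delta^2\mu(S).
\]
\end{lem}
\begin{proof}
For $i\in S_k$ and $R=S_k\setminus\{i\}$, properness gives $m(R)\le l(R)\le1$ and $z(R)\ge e^{-l(R)}\ge1/e$. The first claims follow, since $f(S_k)=\sum_{i\in S_k}p_iz(S_k\setminus\{i\})$ and $\Delta\le z$. By \eqref{eq:add}, the first and second partial derivatives of $f$ are bounded in absolute value by $1$ and $2$ on the unit cube. The two Taylor remainders on arm $k$ are thus at most $\theta_k\delta m(S_k)$ and $\theta_k\delta^2m(S_k)^2$. Sum over $k$.
\end{proof}

\section{Hardness of approximating the allocation problem}\label{sec:hard}

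The reduction of \citet{abp2026} has an inverse polynomial gap, so it already excludes a running time polynomial in $|I|$ and $1/\eps$ unless $\mathrm P=\mathrm{NP}$. We now quantify the necessary dependence on $\eps$. We use ETH in the following equivalent form \citep{ipz2001}: satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $2^{cn}$, for some $c>0$. The reduction goes through a numerical problem.

\begin{defin}[\textsc{Pairing problem}]
We are given integers $\alpha_1,\dots,\alpha_K$ and $\beta_1,\dots,\beta_{2K}$ in $[0,B]$, with $\sum_k\alpha_k=\sum_i\beta_i$. A pairing partitions $[2K]$ into pairs $S_1,\dots,S_K$. It \emph{misses} target $k$ if $\sum_{i\in S_k}\beta_i\ne\alpha_k$.
\end{defin}

\begin{lem}\label{lem:pairing}
A 3-CNF formula with $n$ clauses can be mapped in polynomial time to a pairing instance and an integer $u\in[1,K]$, with $KB^2/u\le n^{2+o(1)}$, such that the following holds. If the formula is satisfiable, some pairing misses no target. Otherwise, every pairing misses at least $u$ targets.
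\end{lem}
The proof is in Appendix~\ref{app:pairing}.

\begin{thm}\label{thm:hard}
Assume ETH and let $c<1/2$. No algorithm computes, given $I$ and $\eps$, an allocation of payout at least $(1-\eps)\OPT$ in time $|I|^{O(\eps^{-c})}$. This holds even if all $p_i$ lie in $(\frac13,\frac12)$ and all $\theta_k$ in $(\frac12,1]$.
\end{thm}
\begin{proof}
Take the instance of Lemma~\ref{lem:pairing}. Let $r=1+\frac1{2B}$, so that $r^B<2$, and set
\[
\theta_k=r^{-\alpha_k},\qquad p_i=\frac12-\frac{r^{\beta_i}}{12}.
\]
These numbers lie in the stated ranges and have polynomial bit size.

Any two players have total load above $1$, so a proper allocation has at most two players per arm. If some arm has fewer, its load is below $1$ and some player is unassigned, so the allocation can be improved. Optimal allocations are therefore pairings.

For a pairing, let $d_k=\sum_{i\in S_k}\beta_i-\alpha_k$. Since $f(\{i,j\})=\frac12-\frac12(1-2p_i)(1-2p_j)$ and $\sum_kd_k=0$,
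\[
\mu(S)=V-\frac1{72}\sum_k\bigl(r^{d_k}-1-d_k\ln r\bigr),\qquad\text{where } V=\frac12\sum_k\theta_k-\frac K{72}\le K.
\]
A term of the sum vanishes if $d_k=0$. Otherwise it is at least $(\ln r)^2/3\ge1/(27B^2)$. Thus $\OPT=V$ for a satisfiable formula, and $\OPT\le V-u/(1944B^2)$ for an unsatisfiable one. A $(1-\eps)$-approximation with $\eps=u/(2000KB^2)$ separates these cases. As $1/\eps\le n^{2+o(1)}$, the supposed algorithm would decide satisfiability in time $2^{o(n)}$.
\end{proof}

\section{Approximation oracles for the allocation problem}\label{sec:oracles}

An $\alpha$-approximation oracle is an algorithm that returns, on every instance, an allocation of payout at least $\alpha\,\OPT$.

\subsection{Relation to load balancing}

\paragraph{Approximation schemes.}
Viewing players as jobs and arms as machines suggests the methods of load balancing \citep{alon1998,epstein2012}. We use three classical tools: merging small jobs \citep{alon1998}, solving a configuration linear program through its dual \citep{kk1982}, and enumerating the most valuable decisions before rounding a vertex of a linear program \citep{frieze1984}.

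\paragraph{Dependence on the accuracy.}
The closest work in technique is that of \citet{ctv2022}. For minimizing the $\ell_q$-norm of the loads of identical machines, they obtain time $2^{\tilde O(1/\sqrt\eps)}$ plus a polynomial, and a matching ETH lower bound. We borrow two of their ideas: grouping sizes at precision $\sqrt\eps$, and using progression-free sets in the reduction. A packing gap comparable to Lemma~\ref{lem:pairing} is derived from their construction in \citet{couplings2026}. We need exactly two items per target, and give a direct proof. The products of three factors in Theorem~\ref{thm:hard} also appear in the assignment problem of \citet{burkard1996}.

\paragraph{The allocation problem.}
In the schemes above, the value of a machine is a function of one load. Here $f$ depends on two additive quantities, $l$ and $\ln z$, is not monotone, and is weighted by an arbitrary mean. Our scheme instead rests on an ordering property of the marginals.

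\subsection{An approximation scheme}

\begin{thm}\label{thm:scheme}
For every $\eps\in(0,\frac12)$, the allocation problem has a deterministic $(1-\eps)$-approximation oracle with running time
\[
2^{O(\eps^{-1/2}\log^2(1/\eps))}\,|I|^{O(1)}.
\]
The implied constants are absolute.
\end{thm}
\begin{proof}[Sketch of proof]
After merging and rounding, there are only $\eps^{-O(1)}$ distinct probabilities. A linear program then handles all but the $\eps^{-O(1)}$ best arms, and those draw their players from a pool of size $\eps^{-O(1)}$.

In an optimal allocation, more active players have larger marginals. The sorted pool can therefore be cut into $O(\eps^{-1/2}\log(1/\eps))$ intervals, in each of which both the probability and the marginal vary by a factor of about $1+\sqrt\eps$. Replacing the probabilities by their average on each interval costs the product of these two variations, that is, $O(\eps)$. We enumerate the cuts, and fill the best arms by dynamic programming over the few remaining types of players. The complete proof is in Appendix~\ref{app:scheme}.
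\end{proof}

By Theorem~\ref{thm:hard}, the exponent $1/2$ is optimal under ETH.

\subsection{Approximation bound for DORG}

The scheme has large constants, whereas DORG needs a near-linear number of arithmetic operations. A sharper analysis of DORG is therefore of separate interest.

\begin{thm}\label{thm:dorg}
DORG is a $\rho$-approximation oracle, where
\[
\rho=\frac{3+\sqrt5}{4}\,e^{-(3-\sqrt5)/2}=0.8934\ldots
\]
\end{thm}
\begin{proof}[Sketch of proof]
We give each player a price that depends on its activation probability and on the level at which DORG places it. Both quantities decrease along the run, so a rearrangement inequality applies to the prices. It shows that DORG is at least as good as any allocation in which each arm keeps its most active player and has its other players split into infinitesimal ones. Such a splitting preserves a fraction $\rho$ of the payout. See Appendix~\ref{app:dorg} for the complete proof.
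\end{proof}

\begin{lem}\label{lem:upper}
The worst-case ratio of DORG is at most $\dfrac{18e^{-1/3}}{12+5/e}<0.932$.
\end{lem}
\begin{proof}
For large $n$, take $\theta=(1,\frac15+\frac1n)$, two players of probability $\frac25$ and $n$ players of probability $\frac1n$. After the first player, arm $1$ has level $\frac15$, so the second goes to arm $2$. Both arms now have load $\frac23$, and each receives $\lceil(n-1)/3\rceil$ small players. The payout tends to $\frac65\cdot\frac35e^{-1/3}$. Putting both large players on arm $1$ and all others on arm $2$ yields $\frac{12}{25}+\frac1{5e}$ in the limit.
\end{proof}

\section{Online considerations}\label{sec:online}

Suppose that a central learner knows the $p_i$ but not the $\theta_k$, that rewards lie in $[0,1]$, and that they are observed upon successful transmissions. Arm $k$ is then observed with probability $f(S_k)$, which is also its coefficient in $\mu(S)$. The monotonicity and triggering-modulated smoothness conditions of \citet{wangchen2017} thus hold, the latter with constant $1$. By their Theorem~1, CUCB with the oracle of Theorem~\ref{thm:scheme} plays allocations $S^1,\dots,S^T$ such that
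\[
\mathbb E\sum_{t\le T}\mu(S^t)\ \ge\ (1-\eps)\,T\,\OPT-O\bigl(K\sqrt{T\ln T}+K^2\ln T\bigr).
\]
With $\eps=(\ln T)^{-3/2}$, each oracle call takes time $T^{o(1)}|I|^{O(1)}$, and the regret against the true optimum is sublinear. With DORG as the oracle, the same bound holds with $\rho$ in place of $1-\eps$.

\section{Conclusion}

The heterogeneous allocation problem can be approximated to any accuracy, and under ETH the power of $1/\eps$ in the exponent of the running time is exactly $1/2$. We have not determined the exact ratio of DORG, which lies between $0.893$ and $0.932$. It also remains to use these oracles in decentralized learning.

\appendix

\section{Construction of the pairing instance}\label{app:pairing}

We prove Lemma~\ref{lem:pairing} from two published results.
\begin{itemize}
\item \citet{dinur2007}: there are constants $\gamma>0$ and $D$, and a polynomial-time map from 3-CNF formulas with $n$ clauses to 3-CNF formulas with $M\le n(\log n)^{O(1)}$ clauses and at most $D$ occurrences of each variable, with the following property. Satisfiable formulas remain satisfiable. For unsatisfiable ones, every assignment violates at least $\gamma M$ clauses of the image.
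\item \citet{benes1964}: every permutation of $\{0,1\}^\nu$ is a composition of $2\nu-1$ permutations, each of which modifies only one fixed bit. They can be found in time polynomial in $2^\nu$.
\end{itemize}
We start from the image formula. By repeating literals, we may assume that every clause has exactly three.

\paragraph{A network of tokens.}
We build a multigraph whose vertices, the \emph{hubs}, hold integer \emph{tokens}. A variable $x$ with $d$ occurrences, of either sign, has two hubs $x$ and $\neg x$, each holding $0,1,\dots,d$. A clause $C$ has a hub $C$ holding $0,0,1,1,1$ and a hub $C'$ holding $0,0,0,1,1$. Each edge, or \emph{wire}, has a weight $\omega$ and a base at each end. Bases are $0$ unless stated otherwise.
\begin{itemize}
\item One wire of weight $d$ joins $x$ and $\neg x$.
\item If the $j$-th occurrence of $x$ is the literal $y$ in $C$, a wire joins $y$ to $C$ and another joins $\neg y$ to $C'$. Both have weight $1$, and base $j-1$ at the literal hub.
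\item Two wires of weight $1$ join $C$ and $C'$.
\end{itemize}
Each wire will be subdivided by one or more \emph{relays}, each holding the tokens $0$ and $\omega$. Hubs and relays are called \emph{sites}, and the edges of the subdivided graph are called \emph{links}. The \emph{demand} of a link is $\omega$, plus the corresponding base if the link touches a hub. A link is \emph{served} if it receives one token from each of its two sites and these sum to its demand.

Every site has as many tokens as links. Moreover, the sum of all demands minus the sum of all relay tokens is the sum of all weights and bases. As $\sum_xd=3M$, this equals
\[
\sum_x\bigl(d+d(d+1)\bigr)+2M=\sum_xd(d+1)+5M,
\]
which is the sum of all hub tokens. So demands and tokens have the same total.

Call a hub \emph{low} on a wire if it gives it a token equal to the base, and \emph{high} if it gives the base plus $\omega$. Following the relays one by one shows that all links of a wire can be served if and only if one end is low and the other is high.

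Suppose the formula is satisfied. Let each true literal be high on its wire to the opposite literal and low on its other wires, and let each false literal do the reverse. If $C$ has $t\ge1$ true literals, then $C$ must be high on $t$ of its literal wires, and $C'$ on $3-t$ of its own. Let $C$ be high on $3-t$ of the two wires between them, and $C'$ on the other $t-1$. Every token is used once and every link is served.

Conversely, distribute the tokens so that all but $u'$ links are served. Call a hub \emph{sound} if all links of all its wires are served. A sound literal hub gives $0$ or $d$ to the wire towards its opposite, and $j-1$ or $j$ to its $j$-th other wire. Its tokens are distinct, so it follows one of the two patterns above, which we call true and false. Set $x$ to true exactly when hub $x$ is sound and follows the true pattern.

Consider a clause $C$ whose hub and three literal hubs are sound. Hub $C$ holds only two zeros, so it is high on the wire of some literal $y$. Then $y$ follows the true pattern, and $\neg y$ does not. Hence $C$ is satisfied. An unserved link makes two hubs unsound, and each affects at most $D$ clauses, so at most $2Du'$ clauses are violated. For an unsatisfiable formula, this gives $u'\ge u:=\lceil\gamma M/(2D)\rceil$.

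\paragraph{Placing the network in a grid.}
Let $h=\lceil\sqrt{\log_2(8M)}\,\rceil$ and $b=2^h$. Place the hubs, of which there are at most $8M$, at distinct points of $\{0,\dots,b-1\}^h$. Binary expansion identifies this grid with $\{0,1\}^{h^2}$.

Split the wires greedily into $O(D)$ matchings. Orient each matching, extend it to a permutation of the grid, and decompose this permutation by Bene\v{s}'s theorem. Each of the $2h^2-1$ stages moves points along lines parallel to one axis, and we perform these moves by unit steps. Each wire thus becomes a walk between its hubs. During one stage, at most $b$ walks of a matching visit a given point, since they start the stage at distinct points of the same line.

Put a relay at each point of each walk, including both ends. Linked sites then have equal or adjacent positions, each grid point carries at most $R=O(h^2b)$ sites, and there are $K=O(Mh^2b)$ links. Give the sites at a point $v$ distinct labels in $\{0,\dots,2R-1\}$, all of the same parity as the sum of the coordinates of $v$.

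\paragraph{Encoding by integers.}
Following the idea of \citet{behrend1946}, encode the site with position $v$ and label $\ell$ by the vector $(v,|v|^2,\ell,\ell^2)$. We claim that the sum of the codes of two linked sites $(v,\ell),(v',\ell')$ determines this pair among all pairs of sites, repetitions allowed.

Indeed, let $(w,j),(w',j')$ have the same sum. The parallelogram law gives $|w-w'|=|v-v'|\le1$, and $w-w'\equiv v-v'\pmod2$. Hence $w-w'=\pm(v-v')$ and $\{w,w'\}=\{v,v'\}$. The last two coordinates give $\{j,j'\}=\{\ell,\ell'\}$. If $v=v'$, we are done. Otherwise, parity determines which label goes with which position.

To each token, associate the code of its site followed by its value. To each link, associate the sum of the codes of its two sites followed by its demand. Read these vectors as integers $\beta_i$ and $\alpha_k$ in the mixed radix
\[
(2b,\dots,2b,\ 2hb^2,\ 4R,\ 8R^2,\ 2D+1),
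\]
and let $B$ be the product of the radices. Adding two tokens creates no carry. By the claim, two tokens therefore sum to $\alpha_k$ if and only if they serve link $k$. The counts above show that there are $2K$ tokens and that $\sum_k\alpha_k=\sum_i\beta_i$. Finally, $B=2^{h^2+O(h)}=M2^{O(h)}$ and $K/u=2^{O(h)}$, so $KB^2/u\le n^{2+o(1)}$. \qed

\section{Proof of the approximation scheme}\label{app:scheme}

We prove Theorem~\ref{thm:scheme}. After rescaling $\eps$, it suffices to obtain a ratio $1-O(\eps)$ when $\eps=\delta^2$ and $1/\delta\ge10$ is an integer.

\subsection{Reduction to regular instances}

Let $\eta=\eps^3$ and $J=\eps^{-4}$. The \emph{grid} consists of the values $q_j=1-(1-\eta)^j$ for $j\in[J]$. An instance is \emph{regular} if $K\le N$ and all its probabilities are grid values of at least $\eps^2/2$.

\begin{lem}
It suffices to prove Theorem~\ref{thm:scheme} for regular instances.
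\end{lem}
\begin{proof}
If $\sum_ip_i\le\eps$, putting everyone on arm $1$ yields at least $(1-\eps)\theta_1\sum_ip_i\ge(1-\eps)\OPT$. Otherwise, either some player has $p_i\ge\eps$, or some set has mass in $[\eps,2\eps]$. In both cases $\OPT\ge\eps\theta_1/2$.

\emph{Merging.} Let $\tau=\eps^2$, and call a player small if $p_i<\tau$. Pack the small players greedily into blocks of mass in $[\tau,2\tau)$. Discard the remainder, whose mass is below $\tau$, at a cost of at most $\tau\theta_1\le2\eps\OPT$. Replace each block by one player whose probability is the mass of the block.

By the inequality of \citet{lecam1960}, the number of active players in a set $T$ is within total variation distance $\sum_{i\in T}p_i^2$ of a Poisson variable of mean $m(T)$. So if $T$ and $T'$ have the same mass $m$ and all their probabilities are at most $2\tau$, then for any set $R$ disjoint from both,
\begin{equation}\label{eq:lecam}
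|f(R\cup T)-f(R\cup T')|\le4\tau m.
\end{equation}
By \eqref{eq:lecam} and Lemma~\ref{lem:smooth}, unpacking the blocks of a proper allocation loses at most a fraction $4e\tau$ of its payout.

For the other direction, take an optimal allocation of the instance left after discarding. Let $m_k$ be the mass of small players on arm $k$, and $m_0$ the total mass of small players, which we may assume positive. Send each block independently to arm $k$ with probability $m_k/m_0$, and to no arm with the remaining probability. As $f$ is affine in each probability, the expected payout of arm $k$ is the one obtained by giving it all blocks, with probabilities scaled by $m_k/m_0$. The scaled blocks have mass $m_k$, so \eqref{eq:lecam} applies. Merging thus lowers the optimum by at most a fraction $4e\tau$.

\emph{Rounding.} Consecutive grid values differ by at most $\eta$, and $1-q_J\le e^{-1/\eps}\le\eta$. Rounding a probability $p\ge\tau$ down to the grid gives $p'\ge\eps^2/2$ with $p-p'\le\eta\le2\eps p'$. By Lemma~\ref{lem:smooth}, a proper allocation of either instance keeps a fraction $1-2e\eps$ of its payout in the other. Finally, arms beyond the $N$ best are never needed.
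\end{proof}

From now on, the instance is regular. A proper allocation has at most $4\eps^{-2}$ players per arm, by Lemma~\ref{lem:smooth}. Putting one player on each arm shows that $\OPT\ge\frac{\eps^2}2\sum_k\theta_k$. Call the first $h=\min\{K,\eps^{-7}\}$ arms the \emph{head} and the others the \emph{tail}. With the convention $\theta_{K+1}=0$, we get
\begin{equation}\label{eq:scale}
\eps^2\theta_1\le2\,\OPT,\qquad J\theta_{h+1}\le2\eps\,\OPT.
\end{equation}

\subsection{Allocating the tail}

\begin{lem}\label{lem:tail}
Consider any set of players whose probabilities are grid values of at least $\eps^2/2$. In time polynomial in the input size and $1/\eps$, one can allocate them to the tail with a payout within $J\theta_{h+1}$ of the best possible.
\end{lem}
\begin{proof}
Let $n_j$ be the number of players of probability $q_j$. A configuration is a vector $c\in\mathbb Z_{\ge0}^J$ with $W(c):=\sum_jjc_j\le4\eps^{-6}$. Every arm of a proper allocation is described by a configuration, and
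\[
f(c)=(1-\eta)^{W(c)}\sum_jc_j\frac{q_j}{1-q_j}.
\]
The following linear program, where $k$ ranges over the tail, is therefore a relaxation:
\[
\max_{y\ge0}\ \sum_{k,c}\theta_kf(c)\,y_{k,c}\quad\text{subject to}\quad\sum_cy_{k,c}=1\ \ \forall k,\qquad\sum_{k,c}c_jy_{k,c}\le n_j\ \ \forall j.
\]
Separation for its dual amounts to maximizing $\theta_kf(c)-\sum_j\pi_jc_j$ over $c$, for given $k$ and $\pi$. Once $W(c)$ is fixed, this objective is linear in $c$. The knapsack dynamic program thus solves it exactly, for each of the $4\eps^{-6}+1$ values of $W(c)$. The ellipsoid method then yields an optimal vertex of the primal in polynomial time \citep{gls1988}.

A vertex has at most $(K-h)+J$ nonzero coordinates, and each arm has at least one. So all but at most $J$ arms use a single configuration. Give these arms their configurations, which is feasible, and leave the others empty. Each empty arm costs at most $\theta_{h+1}$.
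\end{proof}

\subsection{Averaging the pool}

\begin{lem}\label{lem:order}
In an optimal allocation, $p_i>p_j$ implies $g_i\ge g_j$.
\end{lem}
\begin{proof}
If $i$ and $j$ are not on the same arm, exchanging them changes the payout by exactly $(p_j-p_i)(g_i-g_j)$, which cannot be positive. If both are in $S_k$, let $R=S_k\setminus\{i,j\}$. Properness gives $l(R)\le1$, and \eqref{eq:add} gives $g_i-g_j=\theta_k(p_i-p_j)z(R)(2-l(R))\ge0$.
\end{proof}

Form the \emph{pool} by taking $4\eps^{-9}$ players of each grid value, or all of them if there are fewer. It has at most $n=4\eps^{-13}$ players, which we list by nonincreasing probability. Let
\[
d=3+\bigl\lceil2\log_{1+\delta}(2n/\eps^2)\bigr\rceil=O\bigl(\eps^{-1/2}\log(1/\eps)\bigr).
\]
A partition of the list into at most $d$ intervals is \emph{admissible} if, in each interval, the largest probability is at most $1+\delta$ times the smallest. Given such a partition, let $\bar p_i$ be the average probability over the interval of $i$, and let $\hat p_i$ be $\bar p_i$ rounded down to the grid. Outside the pool, let $\hat p_i=\bar p_i=p_i$. The probabilities $\hat p_i$ define the \emph{averaged instance}, with payout function $\hat\mu$.

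The numbers $p_i$, $\bar p_i$ and $\hat p_i$ all lie between the extreme probabilities of the interval of $i$. They are thus within a factor $1+\delta$ of each other, and the averaged instance is regular.

\begin{lem}\label{lem:forward}
For some admissible partition, there is an allocation $S$ with only pool players on the head and $\hat\mu(S)\ge(1-11\eps)\OPT$.
\end{lem}
\begin{proof}
Let $S$ be optimal. Its head holds at most $4\eps^{-9}$ players, so by exchanging identical players we may assume that they all belong to the pool. By Lemma~\ref{lem:order} and further exchanges of identical pool players, we may also assume that $g_i$ is nonincreasing along the list.

Let $g_0=\eps^2\theta_1/n$. Cut the list wherever $\lfloor\log_{1+\delta}p_i\rfloor$ or $\lfloor\log_{1+\delta}(g_i+g_0)\rfloor$ changes. Both sequences are monotone, with $p_i\in[\eps^2/2,1]$ and $g_i+g_0\in[g_0,2\theta_1]$. Each therefore causes at most $1+\log_{1+\delta}(2n/\eps^2)$ cuts, and the partition is admissible.

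Let $Q$ be one of its intervals and $g_Q$ the smallest marginal in $Q$. For $i\in Q$, we have $0\le g_i-g_Q\le\delta(g_i+g_0)$. Since $\sum_{i\in Q}(\bar p_i-p_i)=0$,
\[
\Bigl|\sum_{i\in Q}g_i(\bar p_i-p_i)\Bigr|=\Bigl|\sum_{i\in Q}(g_i-g_Q)(\bar p_i-p_i)\Bigr|\le\delta^2\sum_{i\in Q}(g_i+g_0)p_i.
\]
By Lemma~\ref{lem:smooth} and \eqref{eq:scale}, the right-hand sides sum to at most $\eps(\OPT+ng_0)\le3\eps\OPT$. Next, $|\hat p_i-\bar p_i|\le\eta\le2\eps p_i$, so $\sum_ig_i|\hat p_i-\bar p_i|\le2\eps\OPT$. The second-order bound of Lemma~\ref{lem:smooth} now gives $\hat\mu(S)\ge(1-5\eps-2e\eps)\OPT$.
\end{proof}

\begin{lem}\label{lem:backward}
For every admissible partition and every allocation $S$, one can compute in polynomial time an allocation $S'$ with $\mu(S')\ge(1-2e\eps)\hat\mu(S)$.
\end{lem}
\begin{proof}
Make $S$ proper for the averaged instance. In that instance, the players of an interval are identical. Permute them so that their marginals $\hat g_i$ are nonincreasing along the interval, and call the result $S'$. Then $\hat\mu(S')\ge\hat\mu(S)$. On each interval $Q$,
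\[
\sum_{i\in Q}\hat g_i(p_i-\hat p_i)\ \ge\ \sum_{i\in Q}\hat g_i(p_i-\bar p_i)\ \ge\ 0,
\]
first because $\hat g_i\ge0$ and $\hat p_i\le\bar p_i$, then by Chebyshev's sum inequality. Conclude with the second-order bound of Lemma~\ref{lem:smooth}, applied to the averaged instance.
\end{proof}

\subsection{The algorithm}

Enumerate all admissible partitions. For each, enumerate all vectors $\nu$ that specify how many players of each interval are reserved for the head, and do the following.
\begin{enumerate}
\item In the averaged instance, allocate the reserved players optimally to the head. Use the recursion $V_0=0$ and $V_k(\nu')=\max_{0\le c\le\nu'}\{V_{k-1}(\nu'-c)+\theta_kf(c)\}$, where $c$ counts the players taken from each interval.
\item In the averaged instance, allocate all other players to the tail by Lemma~\ref{lem:tail}.
\item Convert the resulting allocation by Lemma~\ref{lem:backward}.
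\end{enumerate}
Return the best allocation found.

One iteration uses the partition of Lemma~\ref{lem:forward} and the head counts of the allocation given there. By Lemma~\ref{lem:tail} and \eqref{eq:scale}, its first two steps reach an averaged payout of at least $(1-13\eps)\OPT$. The output thus has payout at least $(1-19\eps)\OPT$.

There are at most $(n+1)^d$ partitions, and at most $(n+1)^d$ count vectors for each. All numbers have bit size polynomial in $|I|$ and $1/\eps$. The running time is therefore $n^{O(d)}|I|^{O(1)}=2^{O(\eps^{-1/2}\log^2(1/\eps))}|I|^{O(1)}$. \qed

\section{Bound on DORG}\label{app:dorg}

We prove Theorem~\ref{thm:dorg}. Let $p_1\ge\dots\ge p_N$, and let $G$ be the output of DORG. Let $t_i$ be the positive part of the highest level just before player $i$ is processed, and $\lambda$ the positive part of the highest final level. By \eqref{eq:add}, the level of an arm decreases when DORG adds a player to it, so
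\[
t_1\ge\dots\ge t_N\ge\lambda\ge0.
\]
If player $i$ is left unassigned, then $t_i=\lambda=0$.

\subsection{Prices}

The \emph{state} of an arm of mean $\theta$ holding $R$ is $(t,\zeta)=(\theta\Delta(R),\theta z(R))$, so that $\zeta>0$ and $t\le\zeta$. Adding a player of probability $a$ earns $at$ and leads to the state $(t-a(t+\zeta),(1-a)\zeta)$. Let $A(s)=1-e^{-s}$ and $B(s)=1-(1+s)e^{-s}$, and define
\[
\Psi(t,\zeta)=\max_{s\ge0}\ \{tA(s)-\zeta B(s)-\lambda s\}.
\]
This is the best profit from adding a mass $s$ of infinitesimal players at unit price $\lambda$.

The derivative of the objective is $\varphi(s)-\lambda$, where $\varphi(s)=e^{-s}(t-\zeta s)$. If $t\le\lambda$, the unique maximizer is $s^*=0$, and $\Psi=0$. Otherwise, it is the unique root $s^*\in(0,1]$ of $\varphi=\lambda$. In both cases, $\varphi<\lambda$ on $(s^*,\infty)$. Since the maximizer is unique and bounded, it is continuous in the parameters, and the envelope theorem lets us differentiate $\Psi$ with $s^*$ held fixed.

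For $a\in[0,1)$ and $t\ge\lambda$, set
\[
H(a,t)=\max_{s\ge0}\ \{te^{-s}(a+(1-a)s)-\lambda s\},\qquad P(a,t)=H(a,t)-H(0,t).
\]
We call $P(a,t)$ the \emph{price} of a player of probability $a$ at level $t$. For $t>0$, we have $H(a,t)=at+\Psi((1-2a)t,(1-a)t)$. In particular, $P(a,\lambda)=\lambda a$, and this also holds when $\lambda=0$.

\begin{lem}\label{lem:step}
If $0<t\le\zeta$ and $t\ge\lambda$, then
\[
at+\Psi\bigl(t-a(t+\zeta),(1-a)\zeta\bigr)-\Psi(t,\zeta)\ \ge\ P(a,t).
\]
\end{lem}
\begin{proof}
Equality holds at $\zeta=t$, so it suffices to show that the left-hand side is nondecreasing in $\zeta$. Let $s'$ and $s^*$ be the maximizers in the first and second occurrences of $\Psi$. The derivative in $\zeta$ is
\[
B(s^*)-aA(s')-(1-a)B(s'),
\]
which is nonnegative if $s'=0$. Suppose $s'>0$, and put $x=\frac a{1-a}$ and $w=-\ln(1-a)\le x$. The equation for $s'$ reads
\[
e^{-(s'+w)}\bigl(t-\zeta(s'+x)\bigr)=\lambda.
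\]
Hence $\varphi(s'+w)\ge\lambda$, and so $s^*\ge s'+w$. As $B$ is increasing,
\[
B(s^*)\ge B(s'+w)\ge1-(1-a)e^{-s'}(1+s'+x)=aA(s')+(1-a)B(s').\qedhere
\]
\end{proof}

\begin{lem}\label{lem:super}
The derivative $\partial_aP(a,t)$ is nondecreasing in $t\ge\lambda$. Consequently, $P(a,t)\ge\lambda a$, and every permutation $\sigma$ of $[N]$ satisfies $\sum_iP(p_i,t_i)\ge\sum_iP(p_i,t_{\sigma(i)})$.
\end{lem}
\begin{proof}
We have $\partial_aP=te^{-s}(1-s)$, where $s\in[0,1]$ is the maximizer in $H(a,t)$. If $\lambda=0$, then $s$ can be taken independent of $t$, and the claim follows. If $\lambda>0$, then $s$ is continuous and nondecreasing in $t$. While $s=0$, the derivative equals $t$. When $s>0$, we have $te^{-s}((1-a)(1-s)-a)=\lambda$, so
\[
\partial_aP=\frac{\lambda}{1-a-a/(1-s)},
\]
which is nondecreasing in $s$.

Integrating in $a$ shows that $P(a,t)-P(a',t)$ is nondecreasing in $t$ whenever $a\ge a'$. Taking $a'=0$ gives $P(a,t)\ge P(a,\lambda)=\lambda a$. Since $(p_i)$ and $(t_i)$ are both nonincreasing, removing an inversion of $\sigma$ never decreases the sum.
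\end{proof}

\subsection{Per-arm payout inequality}

\begin{lem}\label{lem:arm}
Let $\theta\ge\lambda$, and let $R$ be a nonempty set of players with largest probability $u$. Then
\[
\rho\,\theta f(R)-\lambda\bigl(m(R)-u\bigr)\le H(u,\theta).
\]
\end{lem}
\begin{proof}
Fix a player of probability $u$. The left-hand side is affine in each of the other probabilities, which lie in $[0,u]$. We may thus assume that $n$ of them equal $u$ and the rest vanish, so that $f(R)=(n+1)u(1-u)^n$. Taking $s=nu$ in the definition of $H$, it suffices to prove that
\[
r_n(u):=\frac{e^{-nu}(u+(1-u)nu)}{(n+1)u(1-u)^n}=\Bigl(\frac{e^{-u}}{1-u}\Bigr)^n\Bigl(1-\frac{nu}{n+1}\Bigr)\ \ge\ \rho
\]
for all $n\ge0$ and $u\in(0,1)$. We have $r_0=1$. For $n\ge1$, the derivative of $\ln r_n$ has the sign of $-nu^2+(n+2)u-1$. Therefore
\[
\min r_1=r_1\Bigl(\frac{3-\sqrt5}2\Bigr)=\rho,\qquad
\min r_2=r_2\Bigl(1-\frac1{\sqrt2}\Bigr)=\frac23(1+\sqrt2)\,e^{\sqrt2-2}>0.895.
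\]
For $n\ge3$, put $y=nu/(n+1)$. Bernoulli's inequality gives $nu^j\ge(n+j)y^j$, so
\[
\ln r_n(u)=-y+\sum_{j\ge2}\frac{nu^j-y^j}{j}\ \ge\ -y+2y^2+\frac53y^3\ \ge\ -\frac8{75}.
\]
The last step holds because the cubic is minimal on $[0,\infty)$ at $y=1/5$. Finally, $e^{-8/75}>0.898$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dorg}}

Arm $k$ starts with $\Psi(\theta_k,\theta_k)=H(0,\theta_k)$. It ends with $\Psi=0$, as its final level is at most $\lambda$. Unassigned players have price $P(p_i,0)=0$. Summing Lemma~\ref{lem:step} over the steps of DORG thus gives
\begin{equation}\label{eq:dual}
\mu(G)\ \ge\ \sum_kH(0,\theta_k)+\sum_iP(p_i,t_i).
\end{equation}

Let $S$ be optimal, and let $\mathcal A$ be the set of arms with $\theta_k>\lambda$ and $S_k\ne\emptyset$. For $k\in\mathcal A$, let $j_k$ be a most active player of $S_k$. DORG does not leave such an arm empty, since its final level would then exceed $\lambda$. The first player $i_k$ that DORG puts on it has $t_{i_k}=\theta_k$.

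Choose a permutation $\sigma$ with $\sigma(j_k)=i_k$ for all $k\in\mathcal A$, and apply Lemma~\ref{lem:super} in \eqref{eq:dual}. Bound the price of every player $i$ other than the $j_k$ from below by $\lambda p_i$, and use $H(0,\theta_k)\ge0$ for $k\notin\mathcal A$. (For $\theta_k<\lambda$, the same formula defines $H(0,\theta_k)=0$.) We obtain
\[
\mu(G)\ \ge\ \sum_{k\in\mathcal A}\Bigl[H(p_{j_k},\theta_k)+\lambda\bigl(m(S_k)-p_{j_k}\bigr)\Bigr]+\sum_{k\notin\mathcal A}\lambda\,m(S_k).
\]
Each bracket is at least $\rho\,\theta_kf(S_k)$, by Lemma~\ref{lem:arm}. For $k\notin\mathcal A$, either $S_k$ is empty or $\theta_k\le\lambda$, so $\lambda m(S_k)\ge\theta_kf(S_k)$. Hence $\mu(G)\ge\rho\,\OPT$. \qed

\end{document}
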